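\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xb}{\overline{\mathcal{X}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}_\tau}

\title{\textbf{Classification of Sobolev Limits of Non-Augmented Neural Networks and Neural ODEs via Morse Indices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

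\begin{document}
\maketitle

\begin{abstract}
Non-augmented multilayer perceptrons and neural ODEs have no critical points, so they are not universal approximators in the uniform norm. We ask which targets they \emph{can} approximate, together with their derivatives, in the Sobolev space $W^{k,p}$ of a ball in $\R^n$. Let $d$ be the smallest dimension in which $W^{k,p}$ does not embed into $C^0$. For Morse functions that have the boundary as a regular level set, we show that the Morse indices alone decide the question. If $n/2<d<n$, such a function is approximable exactly when no index lies strictly between $n-d$ and $d$ and the alternating count of the critical points of index at most $n-d$ equals one. Sufficiency is left open only for $(n,d)=(5,3)$. In $W^{1,p}$ we also treat arbitrary smooth targets with arbitrary boundary values. For $3d\le 2n-2$, the only obstruction is the homotopy class of a Gauss map. In three dimensions, a smooth function is approximable in $H^1$ if and only if its regular level surfaces have genus zero. The proofs combine a rearrangement of critical values at arbitrarily small Sobolev cost with handle cancellation and Spanier--Whitehead duality.
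\end{abstract}

\section{Introduction}

A multilayer perceptron (MLP) alternates affine maps with a component-wise activation function. A neural ODE \cite{Chen} places the flow of a differential equation between two affine maps. Following Kuehn and Kuntz \cite{KK}, we take activation functions to be continuous and strictly monotone, and we call either architecture \emph{non-augmented} if the dimension never increases from input to output and all weight matrices have full rank.

The expressivity of these models depends on the norm. They are universal approximators in $L^p$ \cite{BG,Cai,LLS}, but not in the uniform norm \cite{Dupont,HS,Johnson}. Kuehn and Kuntz explain the failure through Morse theory: a scalar non-augmented network has no critical point, so it stays a definite uniform distance from a paraboloid \cite{KK}. A network trained on such a target typically connects the extremum to the outside by a tunnel \cite{KKW}. Another obstruction, observed by Olah \cite{Olah} and developed by Ren and Lim \cite{RL}, is that these networks cannot separate linked manifolds.

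Such results exhibit particular targets that are out of reach. They do not tell us whether a given target needs augmentation. In this work, we give necessary and sufficient conditions in Sobolev norms, which are the relevant norms when a network has to reproduce a gradient or solve a differential equation. It turns out that critical points are the right objects to look at, but that their \emph{index} matters. Extrema are the last critical points to become obstructions as the norm gets stronger, and saddles of middle index are the first.

Several ideas come from earlier work. Sobolev convergence controls topology on generic low-dimensional skeleta, a principle familiar from maps between manifolds \cite{HangLin}. Hencl and Mal\'y \cite{HM} combined it with linking numbers to study Jacobians of Sobolev homeomorphisms, where the exponent $\lfloor n/2\rfloor$ is critical \cite{CHT}. Our subject is the range above this exponent. A characterization of the Sobolev limits of planar diffeomorphisms is due to De Philippis and Pratelli \cite{DPP}. Using a Gauss map as a complete obstruction is modeled on the embedding theorems of Haefliger and Weber \cite{Haefliger,Weber}, although we do not apply these theorems. The handle theory is that of Smale \cite{Milnor,Smale}. Our main contribution is the sufficiency of the resulting conditions.

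Section~\ref{sec:results} states the results. In Section~\ref{sec:obstruction}, we derive the obstruction. Section~\ref{sec:morse} constructs approximations of Morse functions, and Section~\ref{sec:general} treats degenerate critical points and arbitrary boundary values. The appendices contain the realization by networks and the topological results that we quote.

\section{Overview and Results}\label{sec:results}

Throughout, $n\ge2$ and $k\ge1$ are integers, $1\le p<\infty$, and $\X$ is the open unit ball in $\R^n\subset\Sp^n$. A \emph{target} is a function $\Psi\in C^\infty(\Xb)$. A value of $\Psi$ and its level set are called \emph{regular} if the value is regular both for $\Psi$ and for $\Psi|_{\partial\X}$.

\subsection{Approximable and Unlinked Targets}

\begin{definition}[Middle Degrees]
Set
\[
d=\begin{cases}\lceil kp\rceil,&p>1,\\ k+1,&p=1,\end{cases}\qquad\qquad e=n-d .
\]
The integers $j$ with $e\le j\le d-1$ are the \emph{middle degrees}. A space is \emph{middle-acyclic} if its unreduced homology vanishes in all middle degrees over every field.
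\end{definition}

Thus $d\ge2$, and $W^{k,p}(\R^r)\subset C^0(\R^r)$ exactly when $r<d$. The middle degrees are symmetric under $j\mapsto n-1-j$, and there are none if $2d\le n$.

\begin{definition}[Approximable Function]
A \emph{coordinate function} is the last component of a smooth diffeomorphism of $\R^n$. A function is \emph{approximable} if it is a limit of coordinate functions in $W^{k,p}(\X)$.
\end{definition}

The connection to networks is the following proposition, proven in Appendix~\ref{app:networks}.

\begin{proposition}\label{prop:networks}
\begin{enumerate}[label=(\alph*),font=\normalfont]
\item Every scalar non-augmented MLP or neural ODE on $\X$ is the last component of a continuous injection $\X\to\R^n$.
\item Every coordinate function is a non-augmented neural ODE.
\item Let $\sigma$ be smooth and not affine, with $\sigma'>0$. Every coordinate function is a $C^k(\Xb)$-limit of non-augmented MLPs with activation function $\sigma$.
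\end{enumerate}
\end{proposition}

We prove all necessary conditions for the large class in (a). Hence the equivalences below hold verbatim for non-augmented neural ODEs, and for non-augmented MLPs with tanh, sigmoid or soft-plus activation.

The obstruction is expressed by the Gauss map $\Gamma(x,y)=(y-x)/|y-x|\in\Sp^{n-1}$.

\begin{definition}[Unlinked Target]
A \emph{test set} is a finite union of images of smooth maps from simplices of dimension less than $d$ into $\X$. A target $\Psi$ is \emph{unlinked} if, for every test set $K$ and every $\delta>0$, the map $\Gamma$ is null-homotopic on
\[
K_\delta=\{(x,y)\in K\times K:\ \Psi(y)\ge\Psi(x)+\delta\}.
\]
\end{definition}

\subsection{Classification of Morse Functions}

Suppose that $\Psi$ is constant on $\partial\X$ and has no critical point there. After a change of sign, its gradient points outward.

\begin{theorem}[Classification by Morse Indices]\label{th:morse}
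Let $\Psi$ be a Morse function on $\Xb$ that is constant on $\partial\X$, with outward pointing gradient. Let $c_i$ be the number of its critical points of index $i$. If $(n,d)=(5,3)$, assume $c_2=0$. Then the following are equivalent.
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item $\Psi$ is approximable in $W^{k,p}(\X)$.
\item $\Psi$ is unlinked.
\item Every regular level set of $\Psi$ is middle-acyclic.
\item Either $2d\le n$, or $n/2<d<n$ and
\begin{equation}\label{eq:count}
c_i=0\quad\text{for } n-d<i<d,\qquad\qquad \sum_{i=0}^{n-d}(-1)^ic_i=1 .
\end{equation}
\end{enumerate}
The implications \textup{(i)}$\Rightarrow$\textup{(ii)}$\Rightarrow$\textup{(iii)}$\Rightarrow$\textup{(iv)} do not need the assumption on $c_2$.
\end{theorem}

If $2d\ge n+2$, the first condition in \eqref{eq:count} implies the second, because the Morse complex then splits at the missing index $e+1$. If $2d=n+1$, the first condition is empty.

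\subsection{Classification of General Smooth Targets}

For first-order norms, we can remove the Morse assumption and, in a large range, also the boundary condition.

\begin{theorem}[General Targets]\label{th:general}
Let $k=1$ and $\Psi\in C^\infty(\Xb)$. In each of the following cases, $\Psi$ is approximable in $W^{1,p}(\X)$ if and only if it is unlinked.
\begin{enumerate}[label=(\alph*),font=\normalfont]
\item $3d\le 2n-2$.
\item $n=3$ and $1\le p\le2$. Here both properties hold if and only if every component of every regular level surface has genus zero.
\item $d\le n-3$ and $\Psi$ is constant on $\partial\X$. Here both properties hold if and only if every regular level set is middle-acyclic.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|p{5.1cm}|p{5cm}}
&\textbf{Targets of Theorem~\ref{th:morse}, all $k$}&\textbf{All smooth targets, $k=1$}\\\hline
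$2d\le n$&always&always\\\hline
$2d=n+1$&iff $c_0-c_1+\dots\pm c_{d-1}=1$&$n=3$: iff genus zero\newline $n\ge7$: iff unlinked\\\hline
$n+2\le 2d<2n$&iff $c_i=0$ for $n-d<i<d$&$3d\le2n-2$: iff unlinked\\\hline
$d\ge n$&never&only if unlinked
\end{tabular}
\caption{When a target is a $W^{k,p}$-limit of non-augmented networks.}
\end{table}

\begin{example}
The paraboloid $|x|^2$, which is the counterexample to uniform approximation in \cite{KK}, is approximable if and only if $d<n$. For $n/2<r\le n$, let $\Psi_r$ arise from it by creating a pair of critical points of indices $r-1$ and $r$. By \eqref{eq:count}, $\Psi_r$ is approximable if and only if $d<r$. So the set of approximable targets shrinks strictly each time $d$ reaches a new integer in $(n/2,n]$.
\end{example}

\begin{example}
Let $n=3$ and consider the norm of $H^1$. The paraboloid and the saddle $x_1^2+x_2^2-x_3^2$ are approximable. A bump function concentrated along a circle is not, since it has tori as level surfaces.
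\end{example}

\section{The Obstruction}\label{sec:obstruction}

In this section, we show that limits of non-augmented networks are unlinked, and we translate this property into statements about critical points and level sets.

\begin{theorem}\label{th:necessary}
Let the target $\Psi$ be a $W^{k,p}(\X)$-limit of last components of continuous injections $\X\to\R^n$. Then $\Psi$ is unlinked.
\end{theorem}

\begin{proof}
Fix a test set $K$ and $\delta>0$. Choose $\rho>0$ such that $K+v\subset\X$ and $|\Psi(x+v)-\Psi(x)|<\delta/4$ for $x\in K$ and $|v|\le\rho$. Let $s$ be one of the smooth simplices defining $K$, and let $u$ be smooth. Apply the Sobolev embedding in dimension less than $d$ to $u(s(\cdot)+v)$ and integrate over $v$. Summing over the simplices gives
\[
\int_{|v|<\rho}\max_{K+v}|u|^p\,\mathrm{d}v\le C\|u\|^p_{W^{k,p}(\X)} .
\]
By mollification, this holds for every continuous $u\in W^{k,p}(\X)$. Hence there are a continuous injection $\phi$ and a vector $|v|<\rho$ with $|\phi_n-\Psi|<\delta/4$ on $K+v$. It follows that
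\begin{equation}\label{eq:hemisphere}
\phi_n(y+v)>\phi_n(x+v)\qquad\text{for all }(x,y)\in K_\delta .
\end{equation}

The space of pairs of distinct points of $\X$ is homotopy equivalent to the sphere $\{(0,y):|y|=1/2\}$. On this sphere, $\Gamma\circ(\phi\times\phi)$ has degree $\pm1$, as $\phi$ is injective. So $\Gamma\circ(\phi\times\phi)$ is homotopic to $\Gamma$, up to a reflection of $\Sp^{n-1}$. By \eqref{eq:hemisphere}, it maps $K_\delta+(v,v)$ into a hemisphere. Since $\Gamma$ is translation invariant, it is null-homotopic on $K_\delta$.
\end{proof}

\begin{corollary}\label{cor:necessary}
Let $\Psi$ be unlinked.
\begin{enumerate}[label=(\alph*),font=\normalfont]
\item $\Psi$ has no non-degenerate critical point in $\X$ with index $e<i<d$.
\item If $\Psi$ is constant on $\partial\X$, its regular level sets are middle-acyclic.
\item If $n=3$, all components of its regular level surfaces have genus zero.
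\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take a Morse chart in which $\Psi=c-|u|^2+|y|^2$. The coordinate discs have dimensions $i<d$ and $n-i<d$, so they form a test set $K$. For small $\delta$, the pairs $((u,0),(0,y))$ with $|u|^2+|y|^2=\delta$ form a sphere in $K_\delta$ on which $\Gamma$ has degree $\pm1$.

For the other parts, let $\alpha$ and $\alpha'$ be smooth cycles in $\X\cap\{\Psi<t\}$ and $\X\cap\{\Psi>t\}$, of middle degrees $j$ and $n-1-j$. Their union is a test set, so their linking number $\pm\Gamma_*(\alpha\times\alpha')$ vanishes.

(b) Let $M=\{\Psi=t\}$ be regular. One of the sets $\{\Psi\le t\}$ and $\{\Psi\ge t\}$ is a compact manifold $U\subset\X$ with boundary $M$. By Alexander duality, the linking pairing between $H_j(U)$ and $\widetilde H_{n-1-j}(\X\setminus U)$ is perfect. Hence $U$ is middle-acyclic. The exact sequence
\[
H^{n-1-j}(U)\cong H_{j+1}(U,M)\longrightarrow H_j(M)\longrightarrow H_j(U)
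\]
shows the same for $M$.

(c) A surface of positive genus contains closed curves $\gamma_1,\gamma_2$ that cross exactly once. Push them to slightly higher and lower levels, obtaining $\gamma_1^\pm,\gamma_2^\pm$. The linking numbers of $(\gamma_1^+,\gamma_2^-)$ and $(\gamma_1^-,\gamma_2^+)$ differ by $\pm1$, so they cannot both vanish.
\end{proof}

For uniform limits, the proof of Theorem~\ref{th:necessary} works with test sets of any dimension. Thus every non-degenerate critical point, including a saddle, prevents uniform approximation.

\section{Approximation of Morse Functions}\label{sec:morse}

The idea of the construction is to move all critical values out of the range of the target, at small Sobolev cost. A truncation then hides the critical points, and it remains to straighten a single sublevel set.

Let $\M$ be the set of smooth functions on $\R^n$ that equal $x_n$ outside a compact set. A \emph{gradient-like field} for a Morse function $f\in\M$ is a vector field $\xi$ with $\xi f>0$ away from the critical points, which equals $\partial_n$ outside a compact set and $(-u,y)$ in a Morse chart $f=c-|u|^2+|y|^2$ at each critical point. We fix $a<b$ and a smooth non-decreasing function $\tau$ with $\supp\tau'\subset(a,b)$, and write
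\[
\dist(f,g)=\|\tau\circ f-\tau\circ g\|_{W^{k,p}(\X)} .
\]
The labels (T1)--(T6) refer to Appendix~\ref{app:topology}.

\subsection{Moving Critical Values}

The first lemma is a version of the classical rearrangement lemma \cite[Section~4]{Milnor} with control of the norm.

\begin{lemma}[Thin Rearrangement]\label{lem:thin}
Let $f\in\M$ be a Morse function with gradient-like field $\xi$, and let $z$ be a critical point of index $i\le e$. Let $s<v<f(z)<t$, and assume that every non-constant trajectory converging to $z$ crosses the level $s$. Then for every $\eps>0$ there is a Morse function $g\in\M$ such that:
\begin{enumerate}[label=(\alph*),font=\normalfont]
\item $g$ has the same critical points and indices as $f$, and $\xi$ is gradient-like for $g$;
\item $g(z)=v$, all other critical values are unchanged, and $\{g\le t\}=\{f\le t\}$;
\item $\dist(f,g)<\eps$.
\end{enumerate}
Symmetrically, the value of a critical point of index $i\ge d$ can be raised.
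\end{lemma}

\begin{proof}
Put $c=f(z)$ and $q(u,y)=c-|u|^2+|y|^2$ on $\R^i\times\R^{n-i}$. Fix $R$ with $c-v<R<c-s$.

We first extend the Morse chart $\psi_0$ at $z$ along the descending disc. Fix $\mu>0$ so small that $(\mu u,0)$ lies in the domain of $\psi_0$ whenever $|u|^2\le R$. For such $u$ and small $y$, let $\psi(u,y)$ be the point with $f=q(u,y)$ on the trajectory through $\psi_0(\mu u,y/\mu)$. Near the origin, $\psi=\psi_0$. Near the other points of the disc $\{y=0\}$, the point exists by the assumption on $s$, and $\psi$ maps levels to levels by transport along trajectories. So $\psi$ is a local diffeomorphism along the disc, and it is injective on the disc. Hence it is a chart on a set $\{|u|^2\le R,\ |y|\le\rho\}$. In this chart $f=q$, and $\xi$ is a positive multiple of $(-u,y)$.

Choose a smooth function $\eta\ge0$ on $[0,\infty)$ with support in $[0,R)$, with $\eta=c-v$ near $0$, and with $\eta'>-1$. Let $\chi$ be a smooth, radial, non-increasing function on $\R^{n-i}$ that equals $1$ for $|y|\le1/2$ and $0$ for $|y|\ge1$. For large $N$, set
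\[
\chi_N(y)=\frac1N\sum_{l=N+1}^{2N}\chi(2^ly),\qquad\qquad g=f-\chi_N(y)\,\eta(|u|^2),
\]
and let $g=f$ outside the chart. Near $z$, the difference $f-g$ is the constant $c-v$. Moreover,
\[
-u\cdot\partial_ug=2|u|^2(1+\chi_N\eta'),\qquad y\cdot\partial_yg=2|y|^2-\eta\;y\cdot\nabla\chi_N\ge2|y|^2 .
\]
So $\xi g>0$ at all points of the chart except $z$, which proves (a). Since $g\le f$, and $g=f$ wherever $f>c+4^{-N}$, part (b) holds for large $N$.

For $1\le r\le k$, the derivatives $D^r\chi_N$ vanish outside $\Omega_N=\{2^{-2N-1}\le|y|\le2^{-N}\}$. At each point at most one summand contributes, so $|D^r\chi_N|\le CN^{-1}|y|^{-r}$. By the chain rule, all derivatives of $\tau\circ g-\tau\circ f$ of order at most $k$ are bounded by
\[
C\,\mathbf 1_{\{|y|\le2^{-N}\}}+CN^{-1}|y|^{-k}\,\mathbf 1_{\Omega_N},
\]
with $C$ independent of $N$. Since $n-i\ge d$, either $n-i>kp$, or $n-i=kp$ and $p>1$. The integral of the $p$-th power of the second term is $O(N^{-p})$ in the first case and $O(N^{1-p})$ in the second. This proves (c).

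To raise a critical value, apply the construction to $-f(x_1,\dots,x_{n-1},-x_n)$.
\end{proof}

\begin{corollary}[Sorting]\label{cor:sort}
Let $f\in\M$ be a Morse function with all critical values in $(a,b)$. Let $r\le e$, $r'\ge d$ and $r<r'$. There are Morse functions $g\in\M$, with $\dist(f,g)$ arbitrarily small, that share their critical points and a Morse--Smale gradient-like field with $f$ and have the following property. The critical points of index at most $r$ lie below $a$, those of index at least $r'$ lie above $b$, and all others keep their values.
\end{corollary}

\begin{proof}
Choose a Morse--Smale field by (T1). A non-constant trajectory converging to a critical point comes either from $x_n=-\infty$ or from a critical point of smaller index. We can therefore apply Lemma~\ref{lem:thin} to the points of index at most $r$ in order of increasing index, giving them increasing values below $a$. The points of index at least $r'$ are then raised in order of decreasing index.
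\end{proof}

\subsection{Straightening the Sublevel Set}

By a \emph{region} we mean a set $\{f\le t\}$, where $t$ is a regular value of some $f\in\M$. Two regions are \emph{equivalent} if one is mapped onto the other by a diffeomorphism of $\R^n$ that is a vertical translation outside a compact set. A region is \emph{standard} if it is equivalent to a half-space. We call $f\in\M$ \emph{split} if it has no critical value in $[a,b]$. In this case the regions $\{f\le t\}$, $t\in[a,b]$, are all equivalent, and we call their class the \emph{type} of $f$.

\begin{lemma}\label{lem:standard}
If $f$ is split and of standard type, then $\tau\circ f$ is a limit of coordinate functions in $C^\infty_{\mathrm{loc}}(\R^n)$.
\end{lemma}

\begin{proof}
The claim is invariant under diffeomorphisms, so we may assume $\{f\le a\}=\{x_n\le a\}$. Then $\partial_nf>0$ on $f^{-1}[a,a+\delta]$ for some $\delta>0$. Choose a vector field $\zeta$ on $\R$, with support in $(a,b)$, whose time-one map $\theta$ satisfies $\theta([a,a+\delta])\supset\supp\tau'$. The time-one map $\lambda$ of $\zeta(f)\nabla f/|\nabla f|^2$ satisfies $f\circ\lambda=\theta\circ f$. Hence
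\[
w=\tau\circ f\circ\lambda=(\tau\circ\theta)\circ f
\]
satisfies $\partial_nw\ge0$ everywhere. For $\eps>0$, the map $x\mapsto(x_1,\dots,x_{n-1},w(x)+\eps x_n)$ is a diffeomorphism of $\R^n$. Compose it with $\lambda^{-1}$ and let $\eps\to0$.
\end{proof}

\begin{proposition}\label{prop:main}
Let $f\in\M$ be a Morse function with $c_i$ critical points of index $i$. Assume one of the following.
\begin{enumerate}[label=(\alph*),font=\normalfont]
\item $n/2<d<n$, $c_i=0$ for $e<i<d$, and $\sum_{i\le e}(-1)^ic_i=0$. If $(n,d)=(5,3)$, also $c_2=0$.
\item $2d\le n$.
\end{enumerate}
Then $\tau\circ f$ is approximable for every smooth non-decreasing function $\tau$.
\end{proposition}

\begin{proof}
After changing $\tau$ outside $f(\Xb)$, we can choose $(a,b)$ to contain $\supp\tau'$ and all critical values of $f$. Apply Corollary~\ref{cor:sort} with $r=\min\{e,d-1\}$ and $r'=d$. The resulting function $g$ is split, and it suffices to approximate $\tau\circ g$. Put $V=\{g\le a\}$.

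\medskip
(a) The region $V$ has the homotopy type of a complex of dimension at most $e$, with Euler characteristic one. Up to homotopy, $\R^n$ arises from $V$ by attaching cells of dimension at least $d\ge e+1$. So $V$ is $(e-1)$-connected, and therefore contractible.

Let $n\ge6$. The level set $\{g=a\}$ is simply connected, since $\R^n$ arises from it by attaching cells of dimension at least $d\ge4$ on both sides. By (T2), applied between a very low level and the level $a$, all critical points in $V$ can be removed.

Let $n\le5$. By assumption, $V$ contains only critical points of indices $0$ and $1$, in equal numbers. They cancel by (T3).

In both cases $V$ is standard, and Lemma~\ref{lem:standard} applies.

\medskip
(b) Write $U\xrightarrow{j}U'$ if $U'$ is equivalent to the union of the region $U$ and a $j$-handle in $\R^n$. Here a $j$-handle is a tubular neighborhood of a neatly embedded $j$-disc in $\overline{\R^n\setminus U}$, and corners are rounded.

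First, suppose that $g$ is a split Morse function of type $U$ and that $U\xrightarrow{j}U'$ with $j\le e$. We claim that there are split Morse functions of type $U'$ arbitrarily $\dist$-close to $g$. By (T1), we can change $g$ within $\{g>b\}$, keeping its values above $b$, so that the first critical point $z$ above $b$ attaches the given handle. This does not affect $\tau\circ g$. Now use Lemma~\ref{lem:thin} to lower $z$ to a value just below $a$, with $t$ just above $g(z)$. By part (b) of that lemma, the new type is $U'$.

As $d\le e$, it remains to make $V$ standard by attaching handles of index at most $d$. There is a chain
\[
V_0\xrightarrow{j_1}V_1\xrightarrow{j_2}\cdots\xrightarrow{j_m}V_m=V,\qquad V_0\text{ standard},\quad j_l\le d-1 .
\]
We use induction on $m$. Since $2j_1+2\le n$, the first core disc is unknotted by (T4). The half-ball that it spans is the core of a cancelling handle, so $V_1\xrightarrow{j_1+1}V_1'$ with $V_1'$ standard. Since $(j_1+1)+j_2<n$, general position makes this handle disjoint from the second one. Attaching both gives a region $V_2'$ with $V_2\xrightarrow{j_1+1}V_2'$ and $V_1'\xrightarrow{j_2}V_2'$. Continuing in this way, we obtain $V\xrightarrow{j_1+1}V_m'$, where $V_m'$ arises from a standard region by $m-1$ handles of index at most $d-1$. This completes the induction.
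\end{proof}

Every target extends to an element of $\M$, which can be perturbed to a Morse function. Hence all targets are approximable if $2d\le n$. Together with Theorem~\ref{th:necessary}, this proves both main theorems in that range. \emph{From now on, we assume $2d>n$.}

\subsection{Proof of the Classification}

Let $b_j$ denote rational Betti numbers, and put $\beta(U)=\sum_{j<e}(-1)^jb_j(U)$. If $e\ge1$ and $U\subset U'$ are middle-acyclic spaces of finite type, then
\begin{equation}\label{eq:pair}
H_j(U',U)=0\quad\text{for }e<j<d,\qquad\qquad\sum_{j\le e}(-1)^jb_j(U',U)=\beta(U')-\beta(U).
\end{equation}
Both statements follow from the exact sequence of the pair. The first holds over every field. For the second, cut the sequence off at $H_e(U')=0$.

\begin{proof}[Proof of Theorem~\ref{th:morse}]
Theorem~\ref{th:necessary} and Corollary~\ref{cor:necessary} give (i)$\Rightarrow$(ii)$\Rightarrow$(iii).

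Assume (iii). Some regular level set is non-empty, so $0$ is not a middle degree. Thus $d<n$, and all middle degrees lie in $[1,n-2]$. Extend $\Psi$ to $\Sp^n$ with one additional critical point, a maximum. This adds at most a sphere $\Sp^{n-1}$ to each regular level set. By the Mayer--Vietoris sequence of $\Sp^n$, the middle homology of a level set surjects onto that of its sublevel set. So the regular sublevel sets are middle-acyclic. Apply \eqref{eq:pair} across each critical value, where $b_j(U',U)$ is the number of critical points of index $j$. Summation gives \eqref{eq:count}, since $\beta(\Sp^n)-\beta(\varnothing)=1$.

Assume (iv). By (T1), there is a Morse function in $\M$ with exactly two critical points, of indices $0$ and $1$. A small level sphere bounds a ball around its local minimum. Using the disc theorem (T4) and uniqueness of collars, we can arrange that this ball is $\Xb$ and that the function agrees with $\Psi$ on a collar of $\partial\X$ in $\Xb$. Replace it by $\Psi$ on $\X$. The resulting function $f\in\M$ has the critical points of $\Psi$ and one more, of index $1\le e$. Proposition~\ref{prop:main}(a) with $\tau=\mathrm{id}$ gives (i).
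\end{proof}

\section{Approximation of General Smooth Targets}\label{sec:general}

In this section $k=1$. In this norm, a target can be flattened near its critical values, so only finitely many level sets matter at a time. We show that it suffices to close them up outside $\X$ without creating middle homology. Let $B=\Sp^n\setminus\X$ be the complementary closed ball.

\subsection{Completions of Sublevel Sets}

\begin{definition}[Completion]
Let $t_1<\dots<t_m$ be regular values in the range of $\Psi$. Put $V_i=\{\Psi\le t_i\}\subset\Xb$ and $S_i=V_i\cap\partial\X$. A \emph{completion} is a family of compact smooth domains $\widehat V_1,\dots,\widehat V_m\subset\Sp^n$, each contained in the interior of the next, such that $\widehat V_i\cap\Xb=V_i$, the boundary $\partial\widehat V_i$ is transverse to $\partial\X$, and $\widehat V_i$ is middle-acyclic. The domains need not be connected.
\end{definition}

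\begin{proposition}\label{prop:completion}
Let $e\ge3$ or $(n,d)=(3,2)$. If every finite family of regular values of $\Psi$ has a completion, then $\Psi$ is approximable.
\end{proposition}

\begin{proof}
\emph{Step 1: Flattening.} By Sard's theorem, the non-regular values form a compact null set $C$. By the coarea formula, $\nabla\Psi=0$ almost everywhere on $\Psi^{-1}(C)$. Let $\tau'$ increase to the indicator function of the open set $\Psi(\Xb)\setminus C$, through smooth non-negative functions with compact support in it, and let $\tau$ fix $\min\Psi$. Then $\tau\circ\Psi\to\Psi$ in $W^{1,p}(\X)$. So it suffices to approximate one such function $\tau\circ\Psi$.

The support of $\tau'$ meets finitely many components of $\Psi(\Xb)\setminus C$. Pick a value $t_i$ in each, and take a completion. With a partition of unity, extend $\Psi$ to $F\in C^\infty(\Sp^n)$ such that each $t_i$ is a regular value and $\{F\le t_i\}=\widehat V_i$. Fix $x_0\notin\Xb$ with $F(x_0)\notin\{t_1,\dots,t_m\}$. Choose small disjoint closed intervals $J_i$ of regular values of $F$ around the $t_i$, not containing $F(x_0)$. We call the components of $\R\setminus\bigcup J_i$ \emph{gaps}.

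Repeat the flow argument of Lemma~\ref{lem:standard} with a field tangent to $\partial\X$. It gives a diffeomorphism $\lambda$ of $\R^n$ preserving $\Xb$ such that $\tau\circ\Psi\circ\lambda=(\tau\circ\theta)\circ\Psi$ and $\supp(\tau\circ\theta)'\subset\bigcup J_i$. So we may assume that $\tau$ is constant on every gap.

\medskip
\emph{Step 2: Passing to $\M$.} Let $G$ be the gap containing $F(x_0)$. Remove from $\Sp^n$ a small ball around $x_0$ on whose closure $F$ has values in $G$. Embed the remaining ball into the slab $\{x_n\in G\}\subset\R^n$, preserving orientation. Near its boundary, interpolate between $F$ and $x_n$. This gives a function $f\in\M$, and by the disc theorem we may assume $f=\Psi$ on $\Xb$.

The region $\{f\le t_i\}$ is the disjoint union or the connected sum of $\widehat V_i$ and a half-space, so it is middle-acyclic. Over each gap we may change $f$ freely without affecting $\tau\circ f$, as long as the values stay in that gap. In particular, we can make $f$ a Morse function. Our aim is to reach the assumptions of Proposition~\ref{prop:main}(a).

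\medskip
\emph{Step 3: The case $n=3$.} Here $H_1(\widehat V_i;\mathbb Q)=0$, so $\partial\widehat V_i$ consists of spheres. By Alexander's theorem (T4), each component of the preimage of a gap is, up to diffeomorphism, a ball, a slab or a half-space, with finitely many balls removed. On it, choose the Morse function that first merges the incoming boundary components by points of index $1$ and then splits off the outgoing ones by points of index $2$. Start with a minimum or end with a maximum if a bounded component has no incoming or no outgoing boundary.

Every point of index $1$ now joins two different components of the sublevel set, because otherwise some loop would cross a level sphere exactly once. Very low and very high sublevel sets are connected. Hence $c_0=c_1$, as required.

\medskip
\emph{Step 4: The case $e\ge3$.} Here $n\ge7$. Choose $(a,b)$ containing all $J_i$ and all critical values, and put $t_0=a$, $t_{m+1}=b$. Apply Corollary~\ref{cor:sort} with $r=2$ and $r'=n-2$ to obtain $g$, and put $U_i=\{g\le t_i\}$.

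The regions $U_i$ and $\{f\le t_i\}$ define subcomplexes of the same Morse complex, with the same generators in degrees $3,\dots,n-3$. So they have the same homology in degrees $3,\dots,n-4$. Thus $U_0,\dots,U_{m+1}$ are middle-acyclic. For regular values $s\le t$ in $[a,b]$, the set $g^{-1}[s,t]$ is simply connected, because $\R^n$ arises from it by attaching cells of dimension at least three.

We can therefore apply (T2) over each gap, intersected with $[a,b]$. Between $U_i$ and $U_{i+1}$, the new function has $b_j+q_j+q_{j-1}$ critical points of index $j$. Here $b_j$ is the rank and $q_j$ the minimal number of torsion generators of $H_j(U_{i+1},U_i;\Z)$. By \eqref{eq:pair} and the universal coefficient theorem, there are no critical points with index $e<j<d$.

Moreover, $q_e=0$. Indeed, $H_e(U_{i+1};\Z)=0$, so $H_e(U_{i+1},U_i;\Z)$ embeds into $H_{e-1}(U_i;\Z)$. This group is torsion-free, since $H_e(U_i)$ vanishes over every field. By \eqref{eq:pair}, the critical points between $U_i$ and $U_{i+1}$ therefore contribute $\beta(U_{i+1})-\beta(U_i)$ to the sum $\sum_{j\le e}(-1)^jc_j$. Those in $U_0$ have index at most $2<e$ and contribute $\beta(U_0)-1$. Those above $b$ contribute nothing. The total is $\beta(U_{m+1})-1=0$, as required.
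\end{proof}

\subsection{Constant Boundary Values and Dimension Three}

\begin{proof}[Proof of Theorem~\ref{th:general}(b) and (c)]
In view of Section~\ref{sec:obstruction} and Proposition~\ref{prop:completion}, it suffices to construct completions from the conditions on the level sets.

In case (c), extend $\Psi$ to $\Sp^n$ by its boundary value, and let $\widehat V_i$ be the sublevel sets of the extension. They are middle-acyclic by the Mayer--Vietoris sequence.

In case (b), the sets $\partial S_i$ consist of disjoint circles in $\partial\X$. These bound disjoint discs in $B$, which we choose to continue the level surfaces smoothly. The discs cut $B$ into pieces, each of which meets $\partial\X$ in exactly one complementary component of the circles. Let $\widehat V_i$ be the union of $V_i$ and the pieces whose component lies in $S_i$. Its boundary consists of capped surfaces of genus zero, that is, of spheres. By the Mayer--Vietoris sequence, $H_1(\widehat V_i)=0$.
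\end{proof}

\subsection{Arbitrary Boundary Values}

In higher dimensions, there is no canonical way to cap off level sets. We first construct the caps as abstract complexes, and then map them into $B$. Their self-intersections only affect homology below the middle degrees.

\begin{proof}[Proof of Theorem~\ref{th:general}(a)]
Let $\Psi$ be unlinked. The assumptions on the dimensions read
\begin{equation}\label{eq:range}
e+1\le d\le2e-2,
\end{equation}
so $e\ge3$. Given regular values $t_1<\dots<t_m$, we construct a completion. Homology is taken over an arbitrary field.

\medskip
\emph{Step 1: A contraction that respects the levels.} Let $\rho<1$ be close to $1$, and let $\delta>0$ be small. Choose a smooth triangulation of $\rho\Xb$ in which the sets $\rho\Xb\cap V_i$ and $R_i=\rho\Xb\cap\{\Psi\ge t_i+\delta\}$ are subcomplexes. Let $K$ be its $(d-1)$-skeleton, and set
\[
A_i=K\cap V_i,\qquad A_i'=K\cap R_i,\qquad E_i=C^0(A_i',\Sp^{n-1}).
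\]
The sets $A_i$ increase, the sets $A_i'$ decrease, and $A_i\times A_i'\subset K_\delta$. By (T6), the map
\[
\gamma_i:\R^n\setminus A_i'\to E_i,\qquad x\mapsto\Gamma(x,\cdot),
\]
is $(2e-1)$-connected. One null-homotopy of $\Gamma$ on $K_\delta$ extends each $\gamma_i|_{A_i}$ to a map $\kappa_i$ on the cone $CA_i$. These maps are compatible with the restrictions $E_{i-1}\to E_i$.

We claim that the inclusion of $A_m$ extends to a map
\begin{equation}\label{eq:cone}
h:CA_m\to\R^n\qquad\text{with}\qquad h(CA_i)\cap A_i'=\varnothing\quad\text{for all }i.
\end{equation}
We construct $h$ on $CA_i$ by induction, together with a homotopy $\gamma_i\circ h\simeq\kappa_i$ relative to $A_i$. The cone $CA_i$ arises from $A_i\cup CA_{i-1}$ by attaching cells of dimension at most $d\le2e-1$, where $CA_0=\varnothing$. So the homotopy extension and lifting property \cite[Chapter~10]{May} provides the inductive step.

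\medskip
\emph{Step 2: A homotopy fiber.} Put $W_i=\Sp^n\setminus A_i'$ and $P_i=V_i\cup_{A_i}CA_i$. By general position, $W_i$ is $(e-1)$-connected. The pair $(V_i,A_i)$ is $(d-1)$-connected, and hence so is the space $P_i$. By \eqref{eq:cone}, the inclusion of $V_i$ and the map $h$ define compatible maps $h_i:P_i\to W_i$.

The set $\Sp^n\setminus R_i$ deformation retracts onto $V_i\cup B$. Alexander duality gives
\[
H_j(W_i,V_i\cup B)\cong H^{n-j}(R_i,A_i')=0\qquad\text{for }j>e,
\]
because $A_i'$ is the $(d-1)$-skeleton of $R_i$. By excision and the exact sequence of a triple,
\begin{equation}\label{eq:excision}
H_j(V_i,S_i)\to H_j(W_i,B)\quad\text{is injective for }j\ge e\text{ and surjective for }j>e .
\end{equation}

Let $\widetilde P_i\simeq P_i$ be the space of pairs $(x,\omega)$, where $x\in P_i$ and $\omega$ is a path in $W_i$ starting at $h_i(x)$. The end point of $\omega$ defines a fibration $\widetilde P_i\to W_i$. Let $Z_i$ be the preimage of $B$. The spaces $Z_i$ increase with $i$, and constant paths give inclusions $(V_i,S_i)\subset(\widetilde P_i,Z_i)$.

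Since $B$ is contractible, $Z_i$ is homotopy equivalent to the fiber. So it is $(e-2)$-connected. Its homotopy groups are finitely generated, as those of $P_i$ and $W_i$ are. In the relative Serre spectral sequence, the term $H_r(W_i,B;H_s(Z_i))$ vanishes for $r<e$ and for $0<s<e-1$. Therefore
\begin{equation}\label{eq:serre}
H_j(\widetilde P_i,Z_i)\to H_j(W_i,B)\quad\text{is an isomorphism for }j\le2e-2 .
\end{equation}
By \eqref{eq:range}, this includes all $j\le d$.

\medskip
\emph{Step 3: Abstract caps.} Starting from $Y_0=\varnothing$, construct a finite polyhedron $Y_i$ by attaching cells of dimension at most $d$ to $Y_{i-1}\cup_{S_{i-1}}S_i$, so that the given map into $Z_i$ extends to a $d$-connected map $Y_i\to Z_i$. Finitely many cells suffice, since $Z_i$ is simply connected with finitely generated homotopy groups. Put $N_i=V_i\cup_{S_i}Y_i$. For a middle degree $j$, consider the commutative diagram with exact rows
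\[
\begin{array}{ccccccc}
H_{j+1}(N_i,Y_i)&\to&H_j(Y_i)&\to&H_j(N_i)&\to&H_j(N_i,Y_i)\\
\downarrow&&\downarrow&&\downarrow&&\downarrow\\
H_{j+1}(\widetilde P_i,Z_i)&\to&H_j(Z_i)&\to&H_j(\widetilde P_i)&\to&H_j(\widetilde P_i,Z_i).
\end{array}
\]
We have $H_*(N_i,Y_i)=H_*(V_i,S_i)$. By \eqref{eq:excision} and \eqref{eq:serre}, the first vertical map is surjective and the fourth is injective. The second is injective because $j<d$. By the four lemma, the third is injective. Since $H_j(\widetilde P_i)=0$, the space $N_i$ is middle-acyclic.

\medskip
\emph{Step 4: Placing the caps.} Use a smooth triangulation of $\Sp^n$ compatible with $\Xb$ and the $V_i$. By (T5), the inclusion of $S_m$ extends to a finite-to-one piecewise linear map $\iota:Y_m\to B$ that sends $Y_m\setminus S_m$ into the interior of $B$ and whose double point set has dimension at most $2d-n$. The polyhedra $Q_i=V_i\cup\iota(Y_i)$ are nested and satisfy $Q_i\cap\Xb=V_i$.

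The map $N_i\to Q_i$ is a relative homeomorphism modulo subpolyhedra of dimension at most $2d-n$. So it is an isomorphism on $H_j$ for $j\ge2d-n+2$. By \eqref{eq:range}, we have $2d-n+2\le e$. Hence $Q_i$ is middle-acyclic.

Finally, take nested smooth regular neighborhoods of the $Q_i$ by (T5). Near $\rho\Xb$, the polyhedron $Q_i$ is already a smooth domain, and there we take the neighborhood to be $\{\Psi\le t_i+\delta'\}$ with $\delta'>0$ small. As the $t_i$ are regular, an ambient isotopy carries $\rho\Xb$ to $\Xb$ and these sublevel sets to the $V_i$. The images of the neighborhoods form a completion, and Proposition~\ref{prop:completion} finishes the proof.
\end{proof}

\section{Conclusion and Outlook}

Non-augmented networks have no critical points, but their Sobolev limits can have many. A critical point can be hidden if one of its two invariant discs has codimension at least $d$, and it is an obstruction otherwise. For Morse functions with a regular level set as boundary, this rule and one Euler characteristic decide approximability. For general smooth targets in $W^{1,p}$, the Gauss map is the complete obstruction in the cases of Theorem~\ref{th:general}.

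Some cases remain open. For $(n,d)=(5,3)$ and $c_2>0$, our proof would need that a contractible five-dimensional handlebody with handles of index at most two is a ball. This would follow from the Andrews--Curtis conjecture. We do not know whether unlinked targets with arbitrary boundary values are approximable outside the ranges treated here. Finally, our constructions give no bounds on the depth or the weights of the networks, and it would be interesting to find the rates at which these have to grow.

\appendix

\section{Realization by Networks}\label{app:networks}

We prove Proposition~\ref{prop:networks}. The Lie algebra argument in part (c) follows a well-known pattern \cite{AL,CLT}. Related approximation results for invertible networks can be found in \cite{Ishikawa}.

\begin{proof}
(a) Complete each weight matrix to an invertible square matrix by adding rows, and carry the added coordinates unchanged through all later layers. The activation layers and the flow map are injective, so the resulting map into $\R^n$ is injective.

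(b) Let $\phi$ be a diffeomorphism of $\R^n$. Changing the sign of its first component if necessary, we may assume that it preserves orientation. The smooth isotopy $t\phi(0)+(\phi(tx)-\phi(0))/t$ joins $D\phi(0)$ to $\phi$. Together with a path of matrices, it gives a smooth isotopy $\phi_t$ from the identity to $\phi$. So $\phi$ is the time-one map of the field $(\partial_t\phi_t)\circ\phi_t^{-1}$.

(c) Let $\mathcal G$ consist of all compositions of invertible affine maps of $\R^n$ and the component-wise map $\sigma$. Let $\mathfrak g$ be the set of smooth vector fields whose flow maps are $C^\infty$-limits of elements of $\mathcal G$ on compact subsets of their domains.

We use the convergence of one-step methods: if $F_t=\mathrm{id}+tX+o(t)$ in $C^\infty_{\mathrm{loc}}$ as $t\downarrow0$, then the iterates $(F_{t/N})^N$ converge in this sense to the time-$t$ flow of $X$. Applied to products and commutators of flows, this shows that $\mathfrak g$ is a Lie algebra. It contains the affine fields and is invariant under affine conjugation.

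Choose $s_0$ with $\sigma''(s_0)\ne0$. Then
\[
\sigma_t(s)=\frac{\sigma(s_0+ts)-\sigma(s_0)}{t\sigma'(s_0)}=s+t\,\frac{\sigma''(s_0)}{2\sigma'(s_0)}\,s^2+O(t^2).
\]
The maps $(\sigma_{\pm t}(x_1),\sigma_{t^2}(x_2),\dots,\sigma_{t^2}(x_n))$ lie in $\mathcal G$, so $x_1^2\partial_1\in\mathfrak g$. By conjugation and linearity, $\mathfrak g$ contains $\ell(x)^2v$ for every linear form $\ell$ and every vector $v$. The identities
\begin{gather*}
[x_1^2\partial_1,x_1^r\partial_2]=r\,x_1^{r+1}\partial_2,\qquad [x_1^r\partial_2,x_2^2\partial_2]=2x_1^rx_2\,\partial_2,\\
[x_1^{r+1}\partial_2,x_2\partial_1]=x_1^{r+1}\partial_1-(r+1)x_1^rx_2\,\partial_2
\end{gather*}
show by induction that it contains all fields $\ell(x)^rv$. These span the polynomial fields.

Finally, approximate the field from (b), on a compact set containing the trajectories that start in $\Xb$, by polynomial fields that are piecewise constant in time. This shows that $\phi$ is a $C^k(\Xb)$-limit of elements of $\mathcal G$. Since $\sigma_t\to\mathrm{id}$, we may assume that each has at least one activation layer. Their last components are then non-augmented MLPs.
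\end{proof}

\section{Results from Topology}\label{app:topology}

For $f\in\M$ and regular values $s<t$, the set $f^{-1}[s,t]$ is a product outside a compact set. The results on cobordisms below are used relative to this product part.

\begin{enumerate}[label=(T\arabic*)]
\item \emph{Morse theory} \cite[Sections 3--8]{Milnor}. A Morse function has a Morse--Smale gradient-like field. The homology of a regular sublevel set, relative to a very low one, is computed by the subcomplex of the Morse complex generated by its critical points. Passing a critical point of index $j$ attaches a $j$-handle, and every handle attachment arises in this way. A pair of critical points of indices $j$ and $j+1$ can be created near any regular point.

\item \emph{Minimal Morse functions} \cite{Sharko,Smale}. Let $n\ge6$, and let $f^{-1}[s,t]$, $f^{-1}(s)$ and $f^{-1}(t)$ be connected and simply connected. Let $b_j$ be the rank and $q_j$ the minimal number of torsion generators of $H_j(f^{-1}[s,t],f^{-1}(s);\Z)$. Then $f$ can be changed on a compact subset of $f^{-1}(s,t)$, keeping its values in $(s,t)$, to a Morse function with exactly $b_j+q_j+q_{j-1}$ critical points of index $j$ there.

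\item \emph{Cancelling minima} \cite[Theorem 8.1]{Milnor}. In any dimension, on a connected cobordism with non-empty incoming boundary, the critical points of index $0$ can be cancelled against equally many of index $1$.

\item \emph{Isotopy} \cite{Hatcher,Hirsch}. If $2j+2\le n$, any two neat embeddings of a $j$-disc into an $n$-dimensional half-space are ambient isotopic (Whitney). Any two orientation-preserving embeddings of the closed $n$-ball into $\R^n$ differ by a compactly supported diffeomorphism (disc theorem). Every smooth $2$-sphere in $\R^3$ bounds a smooth ball (Alexander).

\item \emph{General position and regular neighborhoods} \cite{HirschRN,HirschMazur,RS}. Let $(Y,S)$ be a compact polyhedral pair with $S\subset\partial B$ and $\dim(Y\setminus S)\le d<n$. The inclusion of $S$ extends to a finite-to-one piecewise linear map $Y\to B$ that sends $Y\setminus S$ into the interior and whose double point set has dimension at most $2d-n$. A subpolyhedron $Q$ of a smoothly triangulated $\Sp^n$ has arbitrarily small smooth regular neighborhoods. These are compact smooth domains homotopy equivalent to $Q$. Over a compact set near which $Q$ is already a smooth domain, they can be taken to be $Q$ with a collar added.

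\item \emph{Duality.} Let $e\ge2$, and let $A\subset\R^n$ be a finite smooth complex of dimension at most $d-1$. Then the map $\R^n\setminus A\to C^0(A,\Sp^{n-1})$, $x\mapsto\Gamma(x,\cdot)$, is $(2e-1)$-connected. Indeed, both spaces are $(e-1)$-connected. By the Freudenthal theorem, $\pi_j(\R^n\setminus A)\to\pi_j^{\mathrm{st}}(\R^n\setminus A)$ is bijective for $j\le2e-2$ and surjective for $j=2e-1$. By Spanier--Whitehead duality \cite{Spanier}, the Gauss map identifies the stable group with the group of stable maps $\Sp^j\wedge A_+\to\Sp^{n-1}$. This group equals $\pi_j(C^0(A,\Sp^{n-1}))$, again by the Freudenthal theorem, because $j+d-1\le2n-4$.
\end{enumerate}

\end{document}
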